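\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\U}{\mathcal U}
\newcommand{\HH}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\RR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\mathbf t}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Pattern counts determine the selection boundary and the Hamming risk in structured sparse nonparametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function of $d$ variables, made up of smooth ANOVA components of orders $1,\ldots,s$, is observed in Gaussian white noise of intensity $\eps$. Stepanova and Turcicova found the sharp boundary for exact selection of its nonzero components when only their number is restricted and $\log\binom ds=o(\log\eps^{-1})$. We treat any class of sparsity patterns that is closed under deleting a component of highest order. Up to logarithmic factors and a vanishing additive term, the minimax Hamming risk depends on the class only through the number of its patterns of each size. This holds at every signal strength, for all $s\le d/2$, and with no relation between $d$ and $\eps$. Under a mild nondegeneracy condition, the same counts give the boundary for exact selection with its sharp constant. One selector attains these bounds without knowing the signal strength, the sparsity, or which of many candidate structures is present. It reaches the boundary of Stepanova and Turcicova on their class, and strictly lower sharp boundaries on hierarchical and grouped subclasses.

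\textit{2020MSC}: Primary: 62G08, Secondary: 62C20, 62G20
\end{abstract}

\section{Introduction}
When a regression function has very many potential effects, those actually present are seldom scattered arbitrarily. Interactions may accompany main effects, involve a small pool of variables, or stay within groups. This article determines how much such structure helps in identifying the active effects of a smooth signal $f$ from the observation
\begin{equation}\label{model}
dX_\eps(\tb)=f(\tb)\,d\tb+\eps\,dW(\tb),\qquad \tb\in[0,1]^d,
\end{equation}
where $dW$ is Gaussian white noise. Our starting point is the sharp selection boundary of Stepanova and Turcicova (2024), which concerns signals without such structure.

Throughout, $d$ exceeds a large absolute constant and $1\le s\le d/2$. In asymptotic statements $\eps\to0$ and $d\to\infty$, and the order $s$, the classes and the radii introduced below may depend on $\eps$. The letter $C$ denotes constants that depend at most on the smoothness $\sigma$.

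\subsection{Sparsity conditions}
Let $\U_k$ be the family of $k$-element subsets of $\{1,\ldots,d\}$, called \emph{components of order $k$}, and let $\U=\U_1\cup\dots\cup\U_s$. Put
\[
n_k=\binom dk,\qquad L_k=\log n_k,\qquad g(x)=\sqrt{2\log\max(x,1)}.
\]
Then $g(xy)\le g(x)+g(y)$ and $\max(\log d,k\log2)\le L_k\le k\log d$. In particular,
\begin{equation}\label{sumL}
\sum_{k\le s}L_k^{-2}\le C/\log d .
\end{equation}
The signal has the form $f(\tb)=\sum_{u\in H}f_u(\tb_u)$, where $\tb_u=(t_i)_{i\in u}$ and $f_u$ integrates to zero in each of its variables. The unknown set $H\subseteq\U$ is the \emph{pattern} of $f$. We write $H_k=H\cap\U_k$ and $H_{<k}=H_1\cup\dots\cup H_{k-1}$.

A class $\HH$ of patterns is \emph{closed} if
\[
H\in\HH,\quad G\subseteq H_k\quad\Longrightarrow\quad H_{<k}\cup G\in\HH,\qquad 1\le k\le s.
\]
Equivalently, one may always delete a component of the highest order present. Classes closed under taking subsets have this property, and so do classes defined by heredity constraints. The \emph{unstructured} classes $\{H:|H_k|\le N_k,\ 1\le k\le s\}$ are the simplest examples.

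For a closed class, let $W_{k,j}$ be the maximum, over sets $F$ of components of order less than $k$, of the number of sequences $(u_1,\ldots,u_j)$ of distinct elements of $\U_k$ with $F\cup\{u_1,\ldots,u_j\}\in\HH$. Define
\begin{equation}\label{mu}
m_{k,j}=W_{k,j}^{1/j},\qquad \mu_k=\max_j\{g(j)+g(m_{k,j})\}.
\end{equation}
All maxima, minima and conditions involving these quantities are restricted to those $k$ and $j\ge1$ for which $W_{k,j}>0$. For such indices $j!\le W_{k,j}\le n_k^j$, so $\max(1,j/e)\le m_{k,j}\le n_k$. Also,
\begin{equation}\label{Z}
\max_j\, j\,m_{k,j}\ge \exp(\mu_k^2/4).
\end{equation}
The number $m_{k,j}$ will act as the number of candidates among which $j$ active components are hidden. In an unstructured class $m_{k,j}\ge n_k/e$, because $n(n-1)\cdots(n-j+1)\ge(n/e)^j$ for $j\le n$.

\subsection{Regularity conditions}
We keep the periodic Sobolev constraints of Stepanova and Turcicova (2024), with a known, fixed $\sigma>0$. For $u\in\U_k$, let $\theta_u=(\theta_{u,\ell})$, $\ell\in(\mathbb Z\setminus\{0\})^k$, be the coefficients of $f_u$ in the tensor product trigonometric basis. Put $c_\ell^2=(2\pi|\ell|)^{2\sigma}$, where $|\ell|$ is the Euclidean norm, and
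\[
\Theta_k(r)=\Big\{\theta:\ \sum_\ell c_\ell^2\theta_\ell^2\le1,\ \sum_\ell\theta_\ell^2\ge r^2\Big\}.
\]
This set is nonempty exactly when $r\le\bar r_k=(2\pi\sqrt k)^{-\sigma}$. We assume that $\theta_u\in\Theta_k(r_k)$ for all $u\in H_k$, where $0<r_k<\bar r_k$.

\subsection{Problem statement}
A \emph{selector} $\tilde H$ is a subset of $\U$ computed from the data. Its maximum Hamming risk and the minimax Hamming risk are
\[
\RR(\tilde H)=\sup_{H\in\HH}\sup_{(\theta_u)}\E|\tilde H\triangle H|,\qquad \RR^*=\inf_{\tilde H}\RR(\tilde H).
\]
The selector is \emph{exact} if $\RR(\tilde H)\to0$. We ask for which radii an exact selector exists, and how large $\RR^*$ is otherwise.

\subsection{Sequence space model}
Taking Fourier coefficients in (\ref{model}) gives independent blocks
\[
X_u=\one(u\in H)\,\theta_u+\eps\,\xi_u,\qquad u\in\U,
\]
where the $\xi_u$ have iid standard normal coordinates. Let $\P_\theta$ be the law of one block with mean $\theta$. A \emph{test} is a measurable function $\phi$ of one block with values in $[0,1]$. For real $m,j>0$, put
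\[
\Psi_k(r;m,j)=\inf_\phi\Big\{m\E_0\phi+j\sup_{\theta\in\Theta_k(r)}\E_\theta(1-\phi)\Big\},
\]
with $\sup\emptyset=0$. This is the least worst-case expected number of errors when one test is applied to $m$ inactive and $j$ active components. It is nonincreasing in $r$, and nondecreasing and homogeneous of degree one in $(m,j)$.

The tests form a convex weak-$*$ compact subset of $L_\infty(\P_0)$, and every map $\phi\mapsto\E_\theta\phi$ is continuous on it. Hence infima over tests are attained. For $r\le\bar r_k$, the minimax theorem (Sion, 1958) gives
\begin{equation}\label{dual}
\Psi_k(r;m,j)=\sup_\pi\inf_\phi\Big\{m\E_0\phi+j\int\E_\theta(1-\phi)\,\pi(d\theta)\Big\},
\end{equation}
where $\pi$ runs over the finitely supported priors on $\Theta_k(r)$.

Our results are stated in terms of
\[
\Gamma_k(r)=\max_j\Psi_k(r;m_{k,j},j),\qquad r_k^*=\inf\{r>0:\Gamma_k(r)\le1/2\},
\]
and of the usual measure of signal strength $a_k(r)\ge0$, given by
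\[
a_k^2(r)=\frac1{2\eps^4}\inf_{\theta\in\Theta_k(r)}\sum_\ell\theta_\ell^4 .
\]

\subsection{Summary of the main results}
Theorems \ref{T1} and \ref{T3} show that, for every closed class and all $\eps,r_1,\ldots,r_s$,
\begin{equation}\label{summary}
\max_k\frac{\Gamma_k(r_k)}{2eL_k}\ \le\ \RR^*\ \le\ C\max_kL_k^6\,\Gamma_k(r_k)+\frac C{\log d}.
\end{equation}
Thus a structured problem is about as hard as the hardest of the unstructured problems with $j$ active components and $m_{k,j}$ candidates. Only the counts $W_{k,j}$ enter, and the way in which the patterns overlap does not.

The logarithmic factors do not affect the sharp constant. By Theorems \ref{T2} and \ref{T4}, the boundary for exact selection is $\min_kr_k/r_k^*=1$, provided that $\min_k\mu_k^2/\log L_k\to\infty$. If
\begin{equation}\label{range}
\log d=o\big(\eps^{-2/(2\sigma+1)}\big),
\end{equation}
the boundary takes the explicit form
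\begin{equation}\label{boundary}
\min_k a_k(r_k)/\mu_k=1.
\end{equation}
All the upper bounds are attained by one selector, simultaneously over a large list of candidate classes.

\subsection{Previous results}
Sharp selection boundaries in model (\ref{model}) were obtained for additive signals by Ingster and Stepanova (2014) and Butucea and Stepanova (2017), and for components of a single order by Stepanova and Turcicova (2025). The closest work is Stepanova and Turcicova (2024). They assume $|H_k|=n_k^{1-\beta}(1+o(1))$ with $\beta\in(0,1)$ and $L_s=o(\log\eps^{-1})$. For growing $s$ they also assume $s=o(d)$ and $\log\log d=o(s)$. Their Theorems 1--4 give the boundary
\begin{equation}\label{old}
\min_k a_k(r_k)/\sqrt{2L_k}=1+\sqrt{1-\beta}.
\end{equation}
This is the special case of (\ref{boundary}) for unstructured classes; see Section \ref{Disc}. For unstructured Gaussian vectors, the link between Hamming risk and a weighted sum of testing errors was established by Butucea et al.\ (2018). Condition (\ref{range}) appears in the work of Gayraud and Ingster (2012) on detection.

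Structured patterns have mostly been studied in parametric models. Krishnamurthy (2015) bounds the probability of error for any finite family of Gaussian mean vectors, with different constants in the upper and lower bounds. Lee et al.\ (2025), Huleihel (2026), and Hou and Liu (2026) study the recovery of general planted graphs when the edge distributions are fully specified. Abramovich and Grinshtein (2013) bound estimation rates through the number of admissible models of each size, and Ye and Yang (2018) find estimation rates under heredity. We have not found the counting formula (\ref{mu}) or the reduction (\ref{summary}) in this literature.

Several of our tools have well-known origins. The extremal sequences, weighted $\chi^2$ tests and sign priors in Lemma \ref{L2} are classical (Ermakov, 1990; Ingster and Suslina, 2003), as is the tilting argument (Shannon et al., 1967). Logical constraints were used to relax Bonferroni levels by Shaffer (1986), and structure was used to order hypotheses by Lei et al.\ (2021). Lemma \ref{L3} adapts the halving argument of online learning (Littlestone, 1988), in the spirit of the container method (Kleitman and Winston, 1982). The proof of Theorem \ref{T1} uses an exponential moment as in complexity penalization (Barron and Cover, 1991). The proof of Theorem \ref{T3} averages over edges of the one-inclusion graph of Haussler et al.\ (1994).

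\section{Construction of an adaptive selector}\label{Constr}
The selector combines tests for single components with a rule that assigns a level to each test. We first prove two facts about testing. The first says that a small relative increase of the radius reduces $\Psi_k$ by a polynomial factor.

\begin{lemma}\label{L1}
Let $\mathcal P\subset[1,\infty)^2$ be finite, let $Z=\max_{(m,j)\in\mathcal P}mj$, and let $\delta>0$. If $\Psi_k(r;m,j)\le1/2$ on $\mathcal P$, then $\Psi_k((1+\delta)r;m,j)\le8Z^{-c}$ on $\mathcal P$, where $c\in(0,1)$ depends only on $\delta$.
\end{lemma}

\begin{proof}
Let $\lambda=1/(1+\delta)$ and $\gamma=(1-\lambda^2)/(1+\lambda^2)$. For a function $h\ge0$ of a standard Gaussian sequence, put $Uh(\xi)=\E' h(\lambda\xi+\sqrt{1-\lambda^2}\,\xi')$, where $\E'$ integrates over an independent copy $\xi'$ of $\xi$. Suppose $p-1=\lambda^2(q-1)$. Then $\|Uh\|_q\le\|h\|_p$ if $1<p<q$ (Nelson, 1973), and $\|Uh\|_q\ge\|h\|_p$ if $q<p<1$ (Borell, 1982). For $0\le h\le1$, the choices $(p,q)=(1+\lambda^2,2)$ and $(p,q)=(\gamma,-\gamma)$ yield
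\begin{equation}\label{hyper}
\E(Uh)^2\le(\E h)^{1+\gamma},\qquad \E(Uh)^{-\gamma}\le1/\E h .
\end{equation}

Fix $(m,j)\in\mathcal P$ and a test $\phi$ whose errors at radius $r$ are at most $1/(2m)$ and $1/(2j)$. Put $T(X)=\E'\phi(\lambda X+\eps\sqrt{1-\lambda^2}\,\xi')$. Under $\P_\theta$ we have $T=Uh$ with $h(\xi)=\phi(\lambda\theta+\eps\xi)$. Moreover, $\theta\in\Theta_k((1+\delta)r)$ implies $\lambda\theta\in\Theta_k(r)$. We may apply (\ref{hyper}) to both $h$ and $1-h$, under either hypothesis. By this symmetry it suffices to treat $m\ge j$.

If $j\ge m^{\gamma^2/8}$, use the test $\one(T>1/2)$. By Markov's inequality and the first bound in (\ref{hyper}), its weighted error at radius $(1+\delta)r$ is at most $4m^{-\gamma}+4j^{-\gamma}$. If $j<m^{\gamma^2/8}$, use $\one(T>m^{-\gamma/4})$. Apply the first bound under $\P_0$ and the second under $\P_\theta$, where $\E h\ge1/2$. The weighted error is then at most $m^{-\gamma/2}+2jm^{-\gamma^2/4}$. In both cases
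\[
\Psi_k((1+\delta)r;m,j)\le8(mj)^{-c_0},\qquad c_0=\gamma^3/16 .
\]
This proves the claim with $c=c_0^2/2$ for the pairs with $mj\ge Z^{c_0/2}$. For any other pair, use the test built for a pair attaining $Z$. Its weighted error is at most $mj\cdot8Z^{-c_0}\le8Z^{-c_0/2}$.
\end{proof}

The second fact says that, under (\ref{range}), testing a component resembles testing a normal mean of size $a_k(r)$, uniformly in $k\le d/2$. Put
\[
\rho=\big(\eps^2\sqrt{\log d}\big)^{1/(4\sigma+1)}\log d .
\]
Condition (\ref{range}) is equivalent to $\rho=o(\sqrt{\log d})$.

\begin{lemma}\label{L2}
Assume {\rm(\ref{range})}. There is $C_0=C_0(\sigma)$ such that the following holds for all small $\eps$, all $k\le d/2$, all $r\in(0,\bar r_k)$ and all $t,x\in[0,2\sqrt{L_k}]$.
\begin{itemize}
\item[(i)] If $a_k(r)\ge t+x+C_0\rho$, some test has $\E_0\phi\le e^{-t^2/2}$ and $\sup_{\Theta_k(r)}\E_\theta(1-\phi)\le e^{-x^2/2}$.
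\item[(ii)] If $a_k(r)\le t+x-C_0\rho$, every test has $\E_0\phi\ge e^{-(t+3)^2/2}$ or $\sup_{\Theta_k(r)}\E_\theta(1-\phi)\ge e^{-(x+3)^2/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The extremal sequence.} Let $z_\ell=A(1-c_\ell^2/B)_+$, with $A>0$ and $B>\bar r_k^{-2}$. As $B$ grows, the ratio $\sum c_\ell^2z_\ell/\sum z_\ell$ moves continuously from $\bar r_k^{-2}$ to infinity. We can therefore choose $A$ and $B$ so that $\sum z_\ell=r^2$ and $\sum c_\ell^2z_\ell=1$. For $\theta\in\Theta_k(r)$,
\[
\sum z_\ell\theta_\ell^2\ge A\sum(1-c_\ell^2/B)\theta_\ell^2\ge A(r^2-1/B)=\|z\|_2^2 .
\]
By the Cauchy--Schwarz inequality, $a:=a_k(r)=\|z\|_2/(\sqrt2\eps^2)$. The weights $\omega=z/(\sqrt2\|z\|_2)$ satisfy
\begin{equation}\label{weights}
\sum\omega_\ell^2=1/2,\qquad \sum\omega_\ell\theta_\ell^2/\eps^2\ge a\quad\text{for all }\theta\in\Theta_k(r).
\end{equation}
In the variables $\theta_\ell^2$, the number $a_k(r)$ is the minimum of a norm under linear constraints. So it is a nonnegative convex function of $r^2$ vanishing at zero, and it is continuous on $[0,\bar r_k)$.

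\emph{The largest weight.} Let $\bar\omega=\max_\ell\omega_\ell$. We claim that
\begin{equation}\label{small}
a\le5\sqrt{L_k}\quad\Longrightarrow\quad \bar\omega L_k\le C\rho .
\end{equation}
Let $D$ be the size of the support of $z$. For $\ell$ in the support, form $\ell'$ by replacing the first coordinate of largest modulus, say $l$, by $\operatorname{sign}(l)\lceil|l|/2\rceil$. This map is at most $2k$-to-one. If $|l|=1$, then $z_{\ell'}=\max z$. Otherwise $\lceil|l|/2\rceil\le2|l|/3$, so $|\ell'|^2\le(1-\frac1{2k})|\ell|^2$ and
\[
z_{\ell'}\ge A\{1-(1-\tfrac1{2k})^\sigma\}\ge\frac{\min(\sigma,1)}{2k}\max z .
\]
It follows that $\bar\omega\le Ck^{3/2}D^{-1/2}$.

The support also contains every vector whose entry in the same position has modulus between $1$ and $|l|$ and whose other entries are $\pm1$. Thus $D\ge2^k|l|$, and $|\ell|\le\sqrt k\,2^{-k}D$ on the support. Therefore
\[
1=\sum c_\ell^2z_\ell\le(2\pi\sqrt k\,2^{-k}D)^{2\sigma}\sqrt D\,\|z\|_2\le Ck^{\sigma+1/2}4^{-\sigma k}D^{(4\sigma+1)/2}\eps^2\sqrt{\log d}.
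\]
Together these bounds give $\bar\omega L_k\le Ck^{5/2}(k^{\sigma+1/2}4^{-\sigma k})^{1/(4\sigma+1)}\rho$, which proves (\ref{small}). In particular, $\bar\omega\sqrt{L_k}\to0$ uniformly.

\emph{Proof of (i).} Decreasing $r$ enlarges $\Theta_k(r)$, so we may assume $a=t+x+C_0\rho\le5\sqrt{L_k}$. Let $S=\sum\omega_\ell\{(X_\ell/\eps)^2-1\}$. The $\chi^2$ moment generating function and (\ref{weights}) give
\begin{align*}
\log\E_0e^{tS}&=\sum\{-t\omega_\ell-\tfrac12\log(1-2t\omega_\ell)\}\le t^2/2+2t^3\bar\omega,\\
\log\E_\theta e^{-xS}&=\sum\Big\{x\omega_\ell-\tfrac12\log(1+2x\omega_\ell)-\frac{x\omega_\ell\theta_\ell^2/\eps^2}{1+2x\omega_\ell}\Big\}\le x^2/2-xa+2x^2a\bar\omega .
\end{align*}
By Markov's inequality, the test $\one(S>t+2t^2\bar\omega)$ has the required errors if $(2t^2+2xa)\bar\omega\le C_0\rho$. The left side is at most $28L_k\bar\omega$, so (\ref{small}) ensures this for large $C_0$.

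\emph{Proof of (ii).} Let $\P_1$ be the mixture of the laws $\P_\theta$ with $\theta_\ell=\pm\sqrt{z_\ell}$ and independent fair signs. Put $v_\ell^2=z_\ell/\eps^2=2a\omega_\ell\le1$, so that $\sum v_\ell^4=2a^2$. Define
\[
Y=\log\frac{d\P_1}{d\P_0}=\sum_\ell\{\log\cosh(v_\ell X_\ell/\eps)-v_\ell^2/2\},\qquad \psi(h)=\log\E_0e^{hY}.
\]
Then $\psi''(h)$ is the variance of $Y$ under the product measure $d\mathrm Q_h=e^{hY-\psi(h)}d\P_0$. For $0\le h\le1$ and a standard normal $\xi$, we get
\[
\psi''(h)\le\sum_\ell\E\big[\{\log\cosh(v_\ell\xi)-v_\ell^2/2\}^2\cosh(v_\ell\xi)\big]\le\sum_\ell\frac{v_\ell^4}2(1+Cv_\ell^2).
\]
Here we used $1\le\cosh^h y\le\cosh y$, $|\log\cosh y-y^2/2|\le y^4/12$ and $\cosh(v_\ell\xi)\le1+v_\ell^2\cosh\xi$. By (\ref{small}), $\sqrt{\psi''}\le a+Ca^2\bar\omega\le b:=t+x+2$ on $[0,1]$ for large $C_0$.

Take $h=(t+1)/b$ and $p=(t+2)/(t+1)$, so that $ph\le1$. The function $b^2y^2/2-\psi(y)$ is convex on $[0,1]$ and vanishes at zero. Hence $\psi(ph)/p-\psi(h)\le(p-1)b^2h^2/2=(t+1)/2$, and H\"older's inequality gives
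\[
\int\phi\,d\mathrm Q_h\le(\E_0\phi)^{1/(t+2)}e^{(t+1)/2}.
\]
If the left side is at least $1/2$, then $\E_0\phi\ge e^{-(t+3)^2/2}$. Otherwise $\int(1-\phi)\,d\mathrm Q_h\ge1/2$. The same argument with $\P_1$, $1-\phi$, $\psi(1-\cdot)$ and $1-h=(x+1)/b$ then gives $\E_1(1-\phi)\ge e^{-(x+3)^2/2}$.
\end{proof}

We now build tests that do not depend on the radius. Let $b_k(r,\alpha)$ be the least maximum type II error over $\Theta_k(r)$ among tests with $\E_0\phi\le\alpha$. Fix $\alpha>0$ and an integer $q$ with $1\le q\le\lceil2L_k\rceil$. As $r$ varies, the sets
\[
\Big\{\phi:\ \E_0\phi\le\alpha,\ \sup_{\Theta_k(r)}\E_\theta(1-\phi)\le e^{-q}\Big\}
\]
are nested and compact. So there is a test belonging to all of them that are nonempty. Let $\phi_{k,\alpha}$ be the pointwise maximum of these tests over $q$. Rounding $b_k(r,\alpha)$ up to the grid $e^{-q}$ shows that
\begin{equation}\label{tests}
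\E_0\phi_{k,\alpha}\le3L_k\alpha,\qquad \sup_{\Theta_k(r)}\E_\theta(1-\phi_{k,\alpha})\le e\,b_k(r,\alpha)+n_k^{-2}\quad\text{for all }r.
\end{equation}

Next we assign the levels. Fix a list $\HH^1,\ldots,\HH^J$ of closed classes, the candidate structures. Given $k$ and a set $F$ of components of order less than $k$, draw a random sequence as follows. Choose $\nu$ uniformly from $\{1,\ldots,J\}$ and, independently, $j\ge1$ with probability $2^{-j}$. Then choose uniformly a sequence of $j$ distinct elements of $\U_k$ whose addition to $F$ gives a member of $\HH^\nu$. If there is none, take the empty sequence. Let $Q_{k,F}(w)$ be the probability that the result begins with the sequence $w$.

Every set $G\subseteq\U$ determines nonrandom \emph{ranks} $i_G(u)$, $u\in\U$. For each $k=1,\ldots,s$, start with $F=G_{<k}$ and the empty sequence $w$. Then, for $i=n_k,n_k-1,\ldots,1$:
\begin{enumerate}
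\item Among the $i$ unranked elements of $\U_k$, take the $u$ that minimizes $Q_{k,F}(w,u)$, breaking ties lexicographically. Set $i_G(u)=i$.
\item If $u\in G$, append $u$ to $w$.
\end{enumerate}
Thus the least plausible remaining component receives the largest remaining rank.

\begin{lemma}\label{L3}
Let $\HH$ be on the list and $H\in\HH$. Let $u_1,u_2,\ldots$ be the elements of $H_k$ in the order in which they are ranked when $G=H$. Then $i_H(u_j)\le2J^{1/j}m_{k,j}$.
\end{lemma}

\begin{proof}
Write $Q=Q_{k,H_{<k}}$. Since $\sum_uQ(w,u)\le Q(w)$, the element that receives rank $i$ satisfies $Q(w,u)\le Q(w)/i$. The ranks decrease, so $Q(u_1,\ldots,u_j)\le i_H(u_j)^{-j}$. On the other hand, $H_{<k}\cup\{u_1,\ldots,u_j\}\in\HH$ because $\HH$ is closed. Hence $Q(u_1,\ldots,u_j)\ge(J2^jW_{k,j})^{-1}$.
\end{proof}

For $G\subseteq\U$ and an integer $R\ge1$, define
\[
V(G,R)=\sum_{k=1}^s2L_k\sum_{u\in\U_k}\big|\one(u\in G)-\phi_{k,\alpha_u}(X_u)\big|,\qquad \alpha_u=\frac R{i_G(u)L_k^5}.
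\]
This is a weighted count of the disagreements between $G$ and the tests, run at the levels that $G$ itself prescribes. The selector $\hat H$ is given by
\begin{equation}\label{selector}
(\hat H,\hat R)\in\operatorname*{argmin}_{G\subseteq\U,\ R\ge1}\big\{V(G,R)+(R-1)\log d-|G|\big\},
\end{equation}
with ties broken by a fixed rule. It depends only on $\eps,\sigma,d,s$ and the list. The reward $|G|$ keeps a small pattern from winning by prescribing stringent levels for the components it omits. The parameter $R$ lets the data relax all levels when the signal is weak.

We say that a class $\HH$ is \emph{covered with cost $K$} in each of the following cases:
\begin{itemize}
\item[(C1)] $\HH$ is unstructured, whether or not it is on the list, and $K=1$;
\item[(C2)] $\HH$ is on the list, and $K=J$;
\item[(C3)] $\HH$ is on the list, $m_{k,1}=n_k$ for all $k$, and $K=\log(eJ)$.
\end{itemize}
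Any single closed class is covered with cost $1$ by taking $J=1$.

\section{Main results}
We bound the risk of (\ref{selector}) first, and then show that no selector does substantially better, even one that knows the class and the radii.

\subsection{Upper bounds on the maximum risk of $\hat H$}

\begin{theorem}\label{T1}
Let $\HH$ be covered with cost $K$. For all $\eps>0$ and all radii $r_1,\ldots,r_s$,
\[
\RR(\hat H)\le CK\max_kL_k^6\,\Gamma_k(r_k)+\frac C{\log d},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Fix $H\in\HH$ and its coefficients. Put
\[
M_R=\sum_{G\subseteq\U}\exp\{2|G\setminus H|-V(G,R)\},\qquad M=\sum_{R\ge1}d^{-(R-1)}M_R .
\]
We have $|\hat H\triangle H|=2|\hat H\setminus H|+|H|-|\hat H|$. Comparing $(\hat H,\hat R)$ with $(H,R)$ in (\ref{selector}) therefore gives, for every $R$,
\begin{align}
|\hat H\triangle H|&\le\big\{2|\hat H\setminus H|-V(\hat H,\hat R)-(\hat R-1)\log d\big\}+V(H,R)+(R-1)\log d\nonumber\\
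&\le\log M+V(H,R)+(R-1)\log d.\label{oracle}
\end{align}

We first bound $\E M$. In the ranking procedure, the next component depends only on which of the previously ranked components belong to $G$. So the sets $G$ are the leaves of a nonrandom binary tree. Each node at stage $(k,i)$ carries a component $u\in\U_k$, and its two edges stand for $u\in G$ and $u\notin G$. Every path from the root to a leaf meets each component once.

By independence of the blocks, the expectation of the term of $M_R$ indexed by $G$ is a product of edge weights along its path. With $\phi=\phi_{k,R/(iL_k^5)}(X_u)$, the two weights at a node add up to
\[
\E\big[e^{2\cdot\one(u\notin H)}e^{-2L_k(1-\phi)}+e^{-2L_k\phi}\big].
\]
By convexity in $\phi\in[0,1]$, this is at most $1+n_k^{-2}$ if $u\in H$, and at most $1+e^2(\E_0\phi+n_k^{-2})$ if $u\notin H$. Sum over the tree, starting from the leaves. Using (\ref{tests}), the bound $\sum_{i\le n_k}1/i\le2L_k$ and (\ref{sumL}), we obtain
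\[
\E M_R\le\prod_{k=1}^s\prod_{i=1}^{n_k}\Big\{1+e^2\Big(\frac{3R}{iL_k^4}+\frac1{n_k^2}\Big)\Big\}\le\exp(CR/\log d).
\]
Summing the geometric series and applying Jensen's inequality gives
\begin{equation}\label{logM}
\E\log M\le\log\E M\le C/\log d .
\end{equation}

It remains to bound $\E V(H,R)$. Write $\Gamma_k=\Gamma_k(r_k)$, and take
\[
R=\max(1,\lceil T\rceil),\qquad T=2eK\max_kL_k^5\Gamma_k .
\]
Enumerate $H_k$ as $u_1,u_2,\ldots$ in the order of ranking. The definition of $\Gamma_k$ implies $b_k(r_k,\Gamma_k/m_{k,j})\le\Gamma_k/j$. Hence
\[
i_H(u_j)\le2eKm_{k,j}\quad\Longrightarrow\quad \alpha_{u_j}\ge\Gamma_k/m_{k,j}\quad\Longrightarrow\quad b_k(r_k,\alpha_{u_j})\le\Gamma_k/j .
\]
In case (C1) the premise holds for all $j$, since $n_k\le em_{k,j}$. By Lemma \ref{L3}, it holds for all $j$ in case (C2), and for $j\ge\log J$ in case (C3). There are at most $K$ other indices in case (C3). For these, $\alpha_{u_j}\ge\Gamma_k/n_k=\Gamma_k/m_{k,1}$, so $b_k(r_k,\alpha_{u_j})\le\Gamma_k$. In every case,
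\[
\sum_{u\in H_k}b_k(r_k,\alpha_u)\le(2L_k+K)\Gamma_k\le RL_k^{-4}.
\]
Applying (\ref{tests}) to the inactive and the active components, we get
\[
\E V(H,R)\le\sum_{k=1}^s2L_k\big(6RL_k^{-3}+eRL_k^{-4}+n_k^{-1}\big)\le CR/\log d .
\]
Insert this and (\ref{logM}) into (\ref{oracle}). Since $R-1\le T$ and $\log d\le L_k$, the theorem follows.
\end{proof}

\begin{theorem}\label{T2}
Let $\HH$ be covered with cost $K$. Then $\RR(\hat H)\to0$ under either of the following sets of conditions.
\begin{itemize}
\item[(a)] $\min_k\mu_k^2/\log(KL_k)\to\infty$ and $\liminf\min_kr_k/r_k^*>1$.
\item[(b)] Condition {\rm(\ref{range})} holds, $\log K=o(\log d)$, and
\[
a_k(r_k)\ge\mu_k+C_0\rho+8\sqrt{\log(KL_k)}\qquad\text{for all }k.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) For some fixed $\delta>0$ and all small $\eps$, we have $\Gamma_k(r_k/(1+\delta))\le1/2$ for all $k$. Lemma \ref{L1} and (\ref{Z}) give $\Gamma_k(r_k)\le8\exp(-c\mu_k^2/4)$. Thus $K\max_kL_k^6\Gamma_k(r_k)\to0$, and Theorem \ref{T1} applies.

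(b) Put $\Lambda=KL_k^7$, which is at most $n_k$ for small $\eps$, uniformly in $k$. For each $j$, take $t=g(\Lambda m_{k,j})$ and $x=g(\Lambda j)$. Both are at most $2\sqrt{L_k}$, and
\[
t+x\le\mu_k+2g(\Lambda)\le\mu_k+8\sqrt{\log(KL_k)}.
\]
Lemma \ref{L2}(i) gives $\Gamma_k(r_k)\le2/\Lambda$. By Theorem \ref{T1}, $\RR(\hat H)\le C/\log d$.
\end{proof}

\subsection{Lower bounds on the minimax risk}
For given $k$ and $j$, write $m'=\max(1,m_{k,j}/e)$ and $j'=\max(1,j/(2L_k))$.

\begin{theorem}\label{T3}
For every closed class, all $\eps>0$, all radii, and all $k$ and $j$ with $W_{k,j}>0$,
\[
\RR^*\ge\tfrac12\Psi_k(r_k;m',j').
\]
In particular, $\RR^*\ge\max_k\Gamma_k(r_k)/(2eL_k)$.
\end{theorem}

\begin{proof}
Let $F$ attain the maximum defining $W_{k,j}$. For $0\le p\le j$, let $\G_p$ be the family of $p$-element sets $G\subseteq\U_k$ with $F\cup G\in\HH$. These families are nonempty because $\HH$ is closed. Put $D_p=p|\G_p|/|\G_{p-1}|$. We first show that
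\begin{equation}\label{layers}
\RR^*\ge\tfrac12\Psi_k(r_k;D_p,p),\qquad 1\le p\le j.
\end{equation}

Fix admissible coefficients on $F$ and a finitely supported prior $\pi$ on $\Theta_k(r_k)$. Let $\P^G$ be the law of the data when $H=F\cup G$ and the $\theta_u$, $u\in G$, are drawn independently from $\pi$. Let $\mathcal E$ be the set of pairs $(G,u)$ with $u\in G\in\G_p$. For each such pair $G\setminus\{u\}\in\G_{p-1}$, and $|\mathcal E|=p|\G_p|=D_p|\G_{p-1}|$.

For any selector $\tilde H$, add its average number of false inclusions over $\G_{p-1}$ to its average number of omissions over $\G_p$. This gives
\[
2\RR(\tilde H)\ge\frac1{|\mathcal E|}\sum_{(G,u)\in\mathcal E}\big\{D_p\P^{G\setminus\{u\}}(u\in\tilde H)+p\P^G(u\notin\tilde H)\big\}.
\]
Under the two laws in a summand, the blocks other than $X_u$ have the same distribution and are independent of $X_u$. Integrating them out turns $\one(u\in\tilde H)$ into a test. So each summand is at least the inner infimum in (\ref{dual}), with weights $D_p$ and $p$. Taking the supremum over $\pi$ proves (\ref{layers}).

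It remains to find $p\ge j'$ with $D_p\ge m'$. We have $D_p\le n_k$ and $D_1\cdots D_j=j!\,|\G_j|=m_{k,j}^j$. If $j<2L_k$, then $j'=1$, and some $p$ has $D_p\ge m_{k,j}\ge m'$.

If $j\ge2L_k$, then $m_{k,j}\ge j/e\ge e$ since $d$ is large. Put $j_0=\lfloor j/(2L_k)\rfloor\le j/2$. The first $j_0$ factors have product at most $e^{j/2}$, so
\[
\prod_{j_0<p\le j}D_p\ge m_{k,j}^je^{-j/2}\ge(m_{k,j}/e)^{j-j_0}.
\]
Some $p\ge j_0+1\ge j'$ therefore has $D_p\ge m_{k,j}/e=m'$. The last assertion of the theorem follows from the monotonicity and homogeneity of $\Psi_k$.
\end{proof}

\begin{theorem}\label{T4}
Let $\HH$ be closed. Then $\liminf\RR^*>0$ under either of the following sets of conditions.
\begin{itemize}
\item[(a)] $\min_k\mu_k^2/\log L_k\to\infty$ and $\limsup\min_kr_k/r_k^*<1$.
\item[(b)] Condition {\rm(\ref{range})} holds, and
\[
a_k(r_k)\le\mu_k-C_0\rho-2\sqrt{\log L_k}\qquad\text{for some }k=k_\eps .
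\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) For some fixed $\delta>0$ and every small $\eps$, there is a $k$ with $\Gamma_k((1+\delta)r_k)>1/2$. Suppose $\RR^*\le1/4$. By Theorem \ref{T3}, all pairs $(m',j')$ for this $k$ satisfy the hypothesis of Lemma \ref{L1} at radius $r_k$. By (\ref{Z}), their largest product is at least $\exp(\mu_k^2/4)/(2eL_k)$. Hence
\[
\Gamma_k((1+\delta)r_k)\le eL_k\cdot8(2eL_k)^c\exp(-c\mu_k^2/4).
\]
The right side tends to zero, a contradiction. So $\RR^*>1/4$ for all small $\eps$.

(b) Let $j$ attain the maximum in (\ref{mu}), and put $t=(g(m')-3)_+$ and $x=(g(j')-3)_+$. For large $d$,
\[
t+x\ge\mu_k-6-g(e)-g(2L_k)\ge\mu_k-2\sqrt{\log L_k}.
\]
Lemma \ref{L2}(ii) gives
\[
\Psi_k(r_k;m',j')\ge\min\big\{m'e^{-(t+3)^2/2},\,j'e^{-(x+3)^2/2}\big\}\ge e^{-9/2},
\]
and Theorem \ref{T3} completes the proof.
\end{proof}

\section{Discussion}\label{Disc}
We first recover the boundary (\ref{old}). An unstructured class with $1\le N_k\le n_k$ has $\mu_k=g(N_k)+g(n_k)+O(1)$. If $N_k\asymp n_k^{1-\beta}$, then
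\[
\mu_k=(1+\sqrt{1-\beta})\sqrt{2L_k}+O(1),
\]
and the remainders in Theorems \ref{T2}(b) and \ref{T4}(b) are $o(\sqrt{L_k})$, uniformly in $k$. The class of Stepanova and Turcicova (2024) is contained in the unstructured class with $N_k=\lfloor2n_k^{1-\beta}\rfloor$. By (C1), $\hat H$ is therefore exact above (\ref{old}) for every $\beta$, whatever the list.

For the lower bound, note that both sizes $N=\lfloor n_k^{1-\beta}\rfloor$ and $N-1$ satisfy their sparsity condition. With all other orders held fixed, the proof of (\ref{layers}) gives $\RR^*\ge\frac12\Psi_k(r_k;n_k-N+1,N)$. Lemma \ref{L2}(ii) then applies as in Theorem \ref{T4}(b). So (\ref{old}) holds for every $s\le d/2$ under (\ref{range}) alone.

Below the boundary, our bounds give the exponent of the risk. Let $s$ be fixed, and assume (\ref{range}) and $\log K=o(\log d)$. Then both $1+\RR^*$ and $1+\RR(\hat H)$ equal
\[
d^{o(1)}\Big(1+\max_{k,j}B_{k,j}\Big),\qquad B_{k,j}=\inf_{t\ge0}\big\{m_{k,j}e^{-t^2/2}+je^{-(a_k(r_k)-t)_+^2/2}\big\}.
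\]
By Theorems \ref{T1} and \ref{T3}, it suffices to compare $\Psi=\Psi_k(r_k;m_{k,j},j)$ with $B=B_{k,j}$. Given $t$ and $x=(a_k(r_k)-t)_+$, truncate both at $2\sqrt{L_k}$ and subtract $C_0\rho$ from $x$. Use Lemma \ref{L2}(i), or the test $\phi=0$ if $x$ has become negative. This gives $\Psi\le d^{o(1)}(1+B)$. Conversely, $B\le j\le em_{k,j}$. If $B\ge2$, the numbers $t=g(2m_{k,j}/B)$ and $x=g(2j/B)$ satisfy $t+x\ge a_k(r_k)$ by the definition of $B$. Lemma \ref{L2}(ii), applied to $t+C_0\rho$ and $x$, gives $\Psi\ge d^{-o(1)}B$.

The quantity $\mu_k$ also governs the case of very large $d$. Let $k$ be fixed, $\eps\mu_k\to0$ and $\mu_k^2\eps^{2k/(2\sigma+k)}\to\infty$. Then $r_k^*\sim\eps\mu_k$. Indeed, the Neyman--Pearson lemma for a single alternative of norm $r$ gives $r_k^*\ge\eps(\mu_k-C)$. For the reverse inequality, choose an integer $D=o(\mu_k^2)$ with $D^{-\sigma/k}=o(\eps\mu_k)$. Reject when the $D$ coordinates of lowest frequency have norm above $\eps(\sqrt D+t)$. By Gaussian concentration, the errors are at most $e^{-t^2/2}$ and $e^{-x^2/2}$ once $r\ge CD^{-\sigma/k}+\eps(\sqrt D+t+x)$. Now take $t=g(4m_{k,j})$ and $x=g(4j)$.

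Finally, in case (C3) the sharp constant is attained over any list of $J=\exp(d^{o(1)})$ classes. This cannot be extended to $J=\exp(d^{\delta})$ for any fixed $\delta>0$. Assume (\ref{range}), and let $s=1$, $0<\gamma<\min(\delta,1/4)$ and $N=\lfloor d^\gamma\rfloor$. For each $N$-element set $A\subseteq\U_1$, form the class of all subsets of $A$ together with all singletons. There are at most $\exp(d^\gamma\log d)$ such classes, and each has $m_{1,1}=d$ and $\mu_1=g(d)$. Their union has $\mu_1\sim(1+\sqrt\gamma)g(d)$. By Theorem \ref{T4}(b), no selector attains all their boundaries uniformly.

\section{Examples}
Fix $s$ and $\beta\in(0,1)$, and let $N_k=\lfloor n_k^{1-\beta}\rfloor$. We add one structural constraint to the bounds $|H_k|\le N_k$. All the resulting classes are closed. The table gives their constants for $2\le k\le s$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l}
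\hline
Constraint & Limit of $\mu_k/\sqrt{2L_k}$\\ \hline
None & $1+\sqrt{1-\beta}$\\
Strong heredity & $2\sqrt{1-\beta}$\\
Weak heredity & $\sqrt{1-\beta+\beta/k}+\sqrt{1-\beta}$\\
At most $d^\gamma$ variables & $\max\{1+\sqrt{\gamma/k},\ \sqrt\gamma+\sqrt{1-\beta}\}$\\
Groups of at most $d^\gamma$ variables & $\max\{1+1/\sqrt k,\ \sqrt{\gamma+(1-\gamma)/k}+\sqrt{1-\beta}\}$\\ \hline
\end{tabular}
\end{center}

Here $\gamma\in(0,1)$. The fourth row assumes $1-\beta<\gamma<k(1-\beta)$, and the fifth assumes $1<k(1-\beta)<1+(k-1)\gamma$. Each of the last four constants is strictly smaller than the first. In verifying them we use a simple fact: if, for some $F$, any $j$ out of $M\ge j$ given components may be added to $F$, then $m_{k,j}\ge M/e$.

\emph{Heredity.} Strong heredity requires all $(k-1)$-element subsets of an active component of order $k\ge2$ to be active. Weak heredity requires at least one. Given $F$, the number $M$ of eligible components is $O(N_{k-1}^{k/(k-1)})$ in the first case, by the Loomis--Whitney inequality, and at most $dN_{k-1}$ in the second. Both orders of magnitude are attained when $F$ consists of all components of order less than $k$ on $\lfloor c_sd^{1-\beta}\rfloor$ variables, for a small constant $c_s>0$. Taking $j=\min(N_k,M)$ gives the two constants.

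\emph{Few variables.} The active components involve at most $v=\lfloor d^\gamma\rfloor$ variables in total, and these are unknown. Then $W_{k,j}\le d^vv^{kj}$. So $m_{k,j}\le ev^k$ for $j\ge v\log d$, while $m_{k,j}\le n_k$ for smaller $j$. This gives the upper bound. The first term of the maximum is attained at $j=\lfloor v/k\rfloor$, where any $j$ components are allowed. The second is attained at $j=N_k$, using the components on $v$ fixed variables.

\emph{Groups.} There is an unknown partition of the variables into groups of size at most $v=\lfloor d^\gamma\rfloor$, and every active component lies within a group. Then $W_{k,j}\le d^d(dv^{k-1})^j$. So $m_{k,j}\le edv^{k-1}$ for $j\ge d\log d$, while $m_{k,j}\le n_k$ for smaller $j$. The first term is attained at $j=\lfloor d/(2k)\rfloor$, since choosing pairwise disjoint components gives $m_{k,j}\ge\binom{\lfloor d/2\rfloor}k$. The second is attained at $j=N_k$, using one fixed partition.

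These estimates are locally uniform in $\beta$ and $\gamma$, and each family of classes is monotone in both parameters. Put all four families on the list, with $\beta$ and $\gamma$ on a grid of mesh $1/\log d$. Then $J=O(\log^2d)$. Under (\ref{range}), the single selector (\ref{selector}) attains every constant in the table without knowing $\beta$, $\gamma$ or which constraint holds.

\section{Concluding remarks}
For closed classes, selection separates into two tasks: counting the patterns of each size and testing a single component. The Sobolev form of the constraint is needed only to evaluate the second. Theorems \ref{T1}, \ref{T2}(a), \ref{T3} and \ref{T4}(a) use just that the sets $\Theta_k(r)$ decrease in $r$ and satisfy $\lambda\Theta_k(r)\subseteq\Theta_k(\lambda r)$ for $0<\lambda<1$. They therefore hold for any smoothness class that is star-shaped about zero. This includes the balls of analytic functions proposed for study by Stepanova and Turcicova (2024).

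Some limitations remain. The powers of $L_k$ in (\ref{summary}) have not been optimized, and $\sigma$ is assumed known. For a class that is not closed, the upper bounds apply through any closed class containing it, but they need not be sharp. The selector (\ref{selector}) uses minimax tests and an exhaustive search, and we make no claim that the structured boundaries can be attained in polynomial time.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abramovich, F. and Grinshtein, V. (2013). Model selection in regression under structural constraints. \emph{Electron. J. Stat.} 7. arXiv:1206.3422.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.

Borell, C. (1982). Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180, 225--234.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.} 46, 1837--1875.

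Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. \emph{Electron. J. Stat.} 11, 2321--2357.

Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. \emph{Theory Probab. Appl.} 35, 667--679.

Gayraud, G. and Ingster, Yu. (2012). Detection of sparse additive functions. \emph{Electron. J. Stat.} 6. arXiv:1011.6369.

Haussler, D., Littlestone, N. and Warmuth, M. K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.} 115, 248--292.

Hou, Z. and Liu, J. (2026). Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335.

Huleihel, W. (2026). Recovery of planted subgraphs. arXiv:2607.00897.

Ingster, Yu. and Stepanova, N. (2014). Adaptive variable selection in nonparametric sparse regression. \emph{J. Math. Sci.} 199, 184--201.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.

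Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. \emph{Discrete Math.} 41, 167--172.

Krishnamurthy, A. (2015). Minimax structured normal means inference. arXiv:1506.07902.

Lee, D., Pernice, F., Rajaraman, A. and Zadik, I. (2025). The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.

Lei, L., Ramdas, A. and Fithian, W. (2021). A general interactive framework for false discovery rate control under structural constraints. \emph{Biometrika} 108. arXiv:1710.02776.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 285--318.

Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12, 211--227.

Shaffer, J. P. (1986). Modified sequentially rejective multiple test procedures. \emph{J. Amer. Statist. Assoc.} 81, 826--831.

Shannon, C. E., Gallager, R. G. and Berlekamp, E. R. (1967). Lower bounds to error probability for coding on discrete memoryless channels, I. \emph{Information and Control} 10, 65--103.

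Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.

Stepanova, N. and Turcicova, M. (2024). Adaptive exact recovery in sparse nonparametric models. arXiv preprint, November 2024.

Stepanova, N. and Turcicova, M. (2025). Exact variable selection in sparse nonparametric models. \emph{Electron. J. Stat.} 19. arXiv:2310.07677.

Ye, C. and Yang, Y. (2018). High-dimensional adaptive minimax sparse estimation with interactions. arXiv:1804.02482.

\endgroup
\end{document}
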